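# Reading the glass temperature from the ground state of random multi-index matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the optimal solution of the random 2-index matching problem, a node uses its $k$-th cheapest edge with limiting probability $2^{-k}$. We ask what replaces the 2 in the $d$-partite problem with $M$ nodes per set and independent uniform costs. For every fixed $d\ge3$ we prove that it is $1+\beta_M$, where $\beta_M$ is the inverse temperature at which the system of size $M$ freezes. The probability is within constant factors of $(1+\beta_M)^{-k}$ up to the largest $k$ that occurs, which is $\ln M/\ln(1+\beta_M)+O(1)$ in probability. The largest rescaled costs in the optimal matching form a Poisson process near $(\ln M)/\beta_M$ as $M\to\infty$. The sequence $\beta_M$ is deterministic and stays in a compact subset of $(0,1)$. We do not prove that it converges.

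## I. Introduction

One can study a random optimization problem by heating it and looking for phase transitions, or by inspecting its optimal solution. The 2-index matching problem [1] is the standard case in which the second approach gives exact answers. For instance, if the edges at a node are ordered by increasing cost, the optimal matching uses the $k$-th with limiting probability $2^{-k}$ [2–4].

Martin, Mézard and Rivoire [5, 6] considered matchings made of $d$-uplets. They predicted that for $d\ge3$ the system freezes completely at a finite inverse temperature $\beta_c$. As a separate matter, they measured the analogue of the $2^{-k}$ law in small samples with $d=3$. They saw an asymptotically exponential decay and left its rate unidentified. We ask whether the two phenomena are related: can the freezing temperature be recovered from the optimal matching alone?

We show that it can, for the $d$-partite problem with uniform costs and any fixed $d\ge3$. The decay ratio is $1/(1+\beta_M)$, where $\beta_M$ is the finite-size freezing point. Moreover, the longest hyperedge of a single ground state determines $\beta_M$ up to an error that vanishes in probability. The reason is that the ground state rarely shares a long hyperedge with any other low-energy matching. Such a hyperedge can be lengthened at the expense of the energy gap, and the statistics of the gap control the freezing. The proofs use no cavity assumption.

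Section II gives the definitions, reviews earlier work and states the results. In Sec. III we exploit a convexity property and show that $\beta_M<1$. Section IV, the core of the paper, proves that long hyperedges are rarely shared. From this we derive the tail of the costs in Sec. V and that of the orders in Sec. VI. A concentration inequality is proved in the Appendix.

## II. Multi-index matchings

### A. Definitions

Fix $d\ge3$. An instance $G$ has $d$ sets of $M$ nodes. A hyperedge contains one node of each set, so every node lies in $W=M^{d-1}$ hyperedges. The costs $\xi_a$ are independent and uniform on $[0,W]$, which is the rescaling of [6]. We write $\xi(S)$ for the total cost of a set $S$ of hyperedges. A matching is a set of $M$ disjoint hyperedges. The optimal one is $\sigma_0$, the two lowest energies are $E_0<E_1$, and $Z(\beta)=\sum_\sigma e^{-\beta\xi(\sigma)}$.

The *order* $K_v$ of a node $v$ equals $k$ if $\sigma_0$ uses the $k$-th cheapest hyperedge containing $v$. Set
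$$
p_k=\mathbb P(K_v=k),\qquad \pi(x)=\mathbb P(a\in\sigma_0\mid \xi_a=x),\qquad \Pi(x)=\int_x^W\pi .
$$
Since $\mathbb P(a\in\sigma_0)=1/W$, the nonincreasing function $\pi\le1$ is also the density of the cost of a random hyperedge of $\sigma_0$. We put $\Pi=1$ on $(-\infty,0)$ and $\Pi=0$ on $(W,\infty)$. Finally, let
$$
\beta_M=\lim_{t\downarrow0}\frac{\mathbb P(E_1-E_0\le t)}{t},\qquad 
x_M=\frac{\ln M}{\beta_M},\qquad k_M=\frac{\ln M}{\ln(1+\beta_M)} .
$$
Theorem 3 justifies calling $\beta_M$ the freezing point.

Throughout, $M$ is large. The positive constants $c,C$ may change from line to line and may depend on $d$ and on other fixed parameters. A term is *negligible* if it is smaller than every power of $1/M$.

### B. Physical approach

The $2^{-k}$ law was found numerically in [2] and obtained by the cavity method in [3]. For $d\ge3$, the frozen one-step replica symmetry breaking (1RSB) solution of [5, 6] places the transition where the replica symmetric entropy vanishes. This gives $\beta_c\simeq0.412$ for $d=3$ and $\beta_c\simeq0.135$ for $d=4$. In that solution the low-energy matchings have the statistics of equilibrium at $\beta_c$, which makes a tail $e^{-\beta_cx}$ for $\pi$ plausible. To our knowledge this consequence has not been drawn. A planted version is analyzed with the same method in [7].

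### C. Mathematical approach

For $d=2$, Aldous [4] proved the $2^{-k}$ law and computed the limit of $\pi$, which decays at exponential rate 1. The longest edge is $O(\ln M)$ (see [8]), and the fluctuations and the free energy have recently been obtained [9, 10].

For $d\ge3$, Frieze and Sorkin [11] determined the order of $\mathbb E[E_0]$ up to a logarithm. Frankston, Kahn, Narayanan and Park [12, Theorem 1.7 and Corollary 1.8] removed the logarithm. In our units, they proved
$$
\mathbb E[E_0]\le CM. \tag{1}
$$
This is the only result on matchings that we import.

We also use Harris's inequality [13], the Prékopa–Leindler inequality, and Prékopa's theorem that marginals of log-concave functions are log-concave [14]. Some of our intermediate steps have close precedents. Lemma 1 follows Maurey's method [15] and is in the spirit of known inequalities for unconditional log-concave measures [16, 17]. The count in Lemma 2 is a weighted form of the one by which Villani and Yang [18] isolate a planted matching. Lower bounds on the gap of a random linear optimization problem appear in [19].

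### D. Results

All three theorems concern the model of Sec. II A with fixed $d\ge3$.

**Theorem 1.** *For $1\le k\le(1+c)k_M$,*
$$
c\,(1+\beta_M)^{-k}\le p_k\le C\,(1+\beta_M)^{-k}.
$$
*Moreover, $\max_vK_v-k_M$ is bounded in probability.*

**Theorem 2.** *There are numbers $A_M\in[c,C]$ such that*
$$
\pi(x)=A_M\beta_M\,e^{-\beta_Mx}\,\bigl(1+O(e^{-cx})\bigr),\qquad 0\le x\le\tfrac65x_M .
$$
*The points $\beta_M\xi_a-\ln(MA_M)$, $a\in\sigma_0$, converge in law to a Poisson process of intensity $e^{-z}dz$. The largest of them has limiting distribution function $\exp(-e^{-z})$.*

**Theorem 3.** *We have $c\le\beta_M\le(1-c)e^{3-d}$. For $\beta>\beta_M$,*
$$
\mathbb E\bigl[Z(\beta)e^{\beta E_0}\bigr]\le\frac{\beta}{\beta-\beta_M}.
$$
*For each $\epsilon>0$ there is $c>0$ such that, with probability tending to one, $Z(\beta)e^{\beta E_0}\ge e^{cM}$ for all $0\le\beta\le\beta_M-\epsilon$.*

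Thus the free energy is $E_0-O(1)$ on one side of $\beta_M$ and extensively smaller on the other. By Theorem 2, $\ln M/\max_{a\in\sigma_0}\xi_a-\beta_M\to0$ in probability.

## III. Convexity and a bound on $\beta_M$

### A. Fixing the matching

Fix a matching $\sigma=\{a_1,\dots,a_M\}$, write $\xi_i=\xi_{a_i}$, and define its *margin*
$$
g=\min_{\sigma'\ne\sigma}\xi(\sigma')-\xi(\sigma).
$$
Let $\mathbb Q=(M!)^{d-1}\mathbb P$. The $(M!)^{d-1}$ matchings are equivalent under relabeling, so the $\mathbb Q$-measure of a property of $\sigma$ is the expected number of matchings that have it. In particular, the restriction $\mathbb Q_0$ of $\mathbb Q$ to $\{g>0\}$ is a probability measure. It describes an instance relabeled so that $\sigma_0=\sigma$. Put
$$
h(t)=\mathbb Q(g>t),\qquad H(t;x_1,\dots,x_k)=\mathbb Q(g>t,\ \xi_1>x_1,\dots,\xi_k>x_k).
$$
Then $H(0;x)=\Pi(x)$. For $t>0$ we have $h(t)=\mathbb P(E_1-E_0>t)$, while $h(-t)$ is the expected number of matchings of energy below $E_0+t$.

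The margin is a concave function of the costs. By Prékopa's theorem, $h$ and $H$ are therefore log-concave, jointly in all their arguments. Since $h(0)=1$, the limit defining $\beta_M$ exists and
$$
h(t)\le e^{-\beta_Mt}\qquad\text{for all real }t. \tag{2}
$$
By (1), $\int_0^\infty\Pi\le C$, so $\Pi(2C)\le1/2$. Log-concavity of $\Pi$ and monotonicity of $\pi$ then give
$$
\Pi(x)\le Ce^{-cx},\qquad \Pi(1)\le1-c. \tag{3}
$$

Raising each $\xi_i$ by $s_i\ge0$ preserves volume and lowers the margin by at most $s=\sum s_i$. Hence, if $s\le\ln^2M$ and $t+s\ge0$,
$$
H(t+s;x_1,\dots,x_k)\le H(t;x_1+s_1,\dots,x_k+s_k)+\text{negligible}. \tag{4}
$$
The last term accounts for costs pushed beyond $W$, and is negligible by (3).

### B. Self-averaging of the costs

Let $N(x)=\#\{i:\xi_i>x\}$. The following lemma is proved in the Appendix.

**Lemma 1.** *For $T,x\ge0$, $0<\eta\le1$ and $j>0$,*
$$
\mathbb Q\Bigl(g>-T,\ N(x)\notin\bigl[M\Pi(x+\eta)-j,\ M\Pi(x-\eta)+j\bigr]\Bigr)\le C\exp\Bigl(2\beta_MT-\frac{c\,j\eta^2}{(1+x)^2}\Bigr).
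$$

Apply it with $T=0$, $\eta=M^{-1/4}$ and $j=M^{3/4}$ on a grid of mesh $\eta$ in $[0,\ln^2M]$. Recall that $\Pi$ is 1-Lipschitz and satisfies (3). Outside an event of negligible $\mathbb Q_0$-probability we get $N(\ln^2M)=0$ and, for all $x\ge0$,
$$
N(x)=M\Pi(x)+O(M^{3/4}),\qquad \sum_i(\xi_i-x)_+=M\!\int_x^\infty\!\Pi+o(M),\qquad \sum_i\xi_i^2\le CM. \tag{5}
$$

### C. Isolation of the ground state

**Lemma 2.** *There is $\delta>0$ such that the following holds with probability $1-O(1/M)$, where $D=e^{d-3+\delta/4}$. Every matching $\sigma'\ne\sigma_0$ with $\xi(\sigma')\le E_0+\sqrt M$ satisfies*
$$
|\sigma'\setminus\sigma_0|\ge\delta M,\qquad \xi(\sigma_0\setminus\sigma')\ge DM-\sqrt M .
$$

*Proof.* Work under $\mathbb Q_0$ and assume (5). If such a $\sigma'$ has $|\sigma'\setminus\sigma|=k$, the Cauchy–Schwarz inequality gives $\xi(\sigma'\setminus\sigma)\le C_1\sqrt{kM}$ for a constant $C_1\ge1$. Set $\delta=1/(4C_1^2)$ and $D_k=\min(D,C_1\sqrt{k/M})$.

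Let $\mathcal E$ be the event that, for some $k\ge2$, a matching with $k$ hyperedges outside $\sigma$ pays at most $D_kM$ for them. This is a decreasing event of the costs outside $\sigma$. Given the $\xi_i$, the event $\{g>0\}$ is increasing in those costs. Harris's inequality and a union bound give
$$
\mathbb Q_0(\mathcal E)\le\mathbb P(\mathcal E)\le\sum_{k\ge2}\binom Mk(k!)^{d-1}\frac{(D_kM)^k}{k!\,W^k}\le\sum_{k\ge2}e^{-k(k-1)/2M}\Bigl(\frac{k!}{M^k}\Bigr)^{d-3}D_k^k .
$$
For $k\le\delta M$ the terms are at most $(C_1\sqrt{k/M})^k\le2^{-k}$, and they sum to $O(1/M)$. For $k>\delta M$ they are exponentially small in $M$, because $k!/M^k\le e\sqrt k\,e^{-k}$.

Outside $\mathcal E$ we must have $DM<\xi(\sigma'\setminus\sigma)\le C_1\sqrt{kM}$. Both assertions follow. ∎

On the event of Lemma 2, multiply all the $\xi_i$ by $1-1/M$. The excitation energy of each $\sigma'$ grows by $\xi(\sigma\setminus\sigma')/M$, so the new margin exceeds $D-M^{-1/2}$. Volumes are multiplied by $(1-1/M)^M$. Hence $h(D-M^{-1/2})\ge e^{-1}-o(1)$, and (2) yields
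$$
\beta_M\le D^{-1}+o(1)\le(1-c)e^{3-d}. \tag{6}
$$

### D. Factorization

Fix $\epsilon\in(0,1)$. By (4), $1\le H(-x;x)+\text{negligible}$ for $0\le x\le\ln^2M$. By symmetry, $H(-x;x)$ is the $\mathbb Q$-integral of $N(x)/M$ over $\{g>-x\}$. Using (2) and Lemma 1 with $\eta=1$ and $j=M^{\epsilon/2}$, we find
$$
\Pi(x-1)\ge e^{-\beta_Mx}-2M^{\epsilon/2-1}.
$$
Comparison with (3) at a large fixed $x$ shows that $\beta_M\ge c$. Thus $x_M$ is of order $\ln M$.

The same inequality gives $\Pi(x)\ge cM^{\epsilon-1}$ for $x\le(1-\epsilon)x_M+2$. By log-concavity, $\pi/\Pi=O(\ln M)$ for $x\le(1-\epsilon)x_M+1$. Now apply Lemma 1 with $\eta=M^{-\epsilon/4}$ and $j=M^{3\epsilon/4}$. For each $x\le(1-\epsilon)x_M$, outside a negligible part of $\{g>-\ln^2M\}$,
$$
N(x)=\bigl(1+O(M^{-c})\bigr)M\,\Pi(x). \tag{7}
$$
Average over the choice of $k$ distinct hyperedges of $\sigma$, with $k$ fixed. For $t\ge-\ln^2M$ and $0\le x_i\le(1-\epsilon)x_M$, we obtain
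$$
H(t;x_1,\dots,x_k)=\bigl(1+O(M^{-c})\bigr)\,h(t)\prod_i\Pi(x_i)+\text{negligible}. \tag{8}
$$

Let $r(x)=e^{\beta_Mx}\Pi(x)$. By (4), $\Pi(x)\le H(x-x';x')+\text{negligible}$. Together with (2) and (8), this gives
$$
r(x)\le\bigl(1+O(M^{-c})\bigr)\,r(x'),\qquad 0\le x\le x'\le(1-\epsilon)x_M. \tag{9}
$$
In particular $r\ge1/2$ in this range, so the costs cannot decay faster than $e^{-\beta_Mx}$. The converse is the difficult direction.

## IV. Long hyperedges are rarely shared

### A. The decay rate

Call a set $B$ of nodes *balanced* if it has equally many nodes in each of the $d$ sets, and write $G-B$ for the instance without them. When $|B|$ is bounded, $G-B$ is an instance of size $M-O(1)$ whose costs have been multiplied by $1+O(1/M)$. The results of Sec. III apply to it.

The functions $\Pi$ of $G$ and of $G-a$ differ uniformly by $o(1)$. To see this, condition on $\xi_a\le1$. Then $a\in\sigma_0$ with probability $1-\Pi(1)\ge c$, and in that case $\sigma_0\setminus\{a\}$ is optimal in $G-a$. The conditional probability that $a\in\sigma_0$ while (5) fails for $G$ is at most the unconditional probability that (5) fails. Also, $G-a$ is independent of $\xi_a$. So with positive probability both instances satisfy (5) while their optima differ by one hyperedge, which proves the claim.

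Our aim, Proposition 2 below, asserts that certain constants work for all large $M$. It suffices to prove this along a subsequence of any given sequence of sizes. We may therefore assume that $\beta_M\to\bar\beta$ and $\Pi\to\Pi_\infty$. By log-concavity the limit
$$
\gamma=-\lim_{x\to\infty}x^{-1}\ln\Pi_\infty(x)
$$
exists. Equations (3), (6) and (9) show that
$$
0<\gamma\le\bar\beta<1 .
$$
Given $0<\theta<\gamma$, choose $x_0$ with $\Pi_\infty(x_0)<e^{-\theta x_0}$. Log-concavity gives $\Pi(x)\le\Pi(x_0)^{x/x_0}$ for $x\ge x_0$. Therefore, in all instances of size $M-O(1)$,
$$
\Pi(x)\le Ce^{-\theta x}\qquad\text{for all }x . \tag{10}
$$
Note also that $e^{-\theta x_M}\ge M^{c-1}$. This will absorb errors of order $M^{-1}\ln^5M$.

### B. Removing nodes

For balanced $B$, let $V_B=E_0(G)-E_0(G-B)$.

**Lemma 3.** *Let $0<\theta<\gamma$, and let $B_1,B_2$ be fixed disjoint balanced sets of bounded size, possibly empty, in an instance of size $M-O(1)$. Then*
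$$
\mathbb P(V_{B_1}+V_{B_2}>y)\le Ce^{-\theta y},\qquad y\le x_M .
$$

*Proof.* We use induction on $|B_1|+|B_2|$, for all $\theta$ simultaneously. The statement is trivial when both sets are empty or when $y\le2$. Otherwise we may suppose that $B_1$ contains a hyperedge $a$. Put
$$
S=V_{B_1}+V_{B_2},\qquad S'=V_{B_1\setminus a}+V_{B_2},
$$
and fix $\theta'\in(\theta,\gamma)$.

Let $\mathcal E_1=\{V_a\le2,\ \xi_a>1\}$, and let $\mathcal E_x=\{x<V_a\le x+1\}$ for integers $2\le x\le y$. Let $G^+$ be $G$ with the cost of $a$ redrawn uniformly in $[x-1,x]$. Since $\xi_a\ge V_a$, this lowers the cost of $a$ on $\mathcal E_x$. On that event,
$$
\begin{aligned}
E_0(G^+)&\ge E_0(G)-2,\\
E_0(G^+-B_2)&\le E_0(G-B_2),\\
E_0\bigl(G^+-(B_1\setminus a)\bigr)&\le x+E_0(G-B_1).
\end{aligned}
$$
Hence $S'(G^+)\ge S(G)-x-4$.

If $x\ge2$, then $a$ also belongs to the optimum of $G^+$. The law of $G^+$ is that of $G$ conditioned on $\xi_a\in[x-1,x]$, so
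$$
\begin{aligned}
\mathbb P(\mathcal E_x,\ S>y)&\le W\,\mathbb P(a\in\sigma_0,\ \xi_a>x-1,\ S'>y-x-4)\\
&\le\frac2M\,\mathbb E\bigl[N(x-1);\ S'>y-x-4\bigr].
\end{aligned}
$$
Here $N$ refers to $\sigma_0$, and the second line follows by averaging over the hyperedges $a$ that avoid the two sets appearing in $S'$. By Lemma 1 and (10), outside a negligible event,
$$
N(x-1)\le M\Pi(x-2)+\ln^5M\le CMe^{-\theta'x}.
$$
For $x=1$ the same computation applies with $N$ replaced by the number of all hyperedges of cost at most 1. That number is at most $2M$ outside a negligible event. By induction, each $\mathcal E_x$ therefore contributes at most $Ce^{-\theta'y}$.

The remaining cases are $\xi_a\le1$, of probability $1/W$, and $V_a>y$, of probability at most $\pi(y)\le C\,\Pi(y-1)$. The total is at most $Cye^{-\theta'y}\le Ce^{-\theta y}$. ∎

### C. Adding nodes

Fix $a=(v_1,\dots,v_d)$, let $G'=G-a$, and let $\Delta'=E_1(G')-E_0(G')$. When $a\in\sigma_0$, the gap $\Delta'$ is the lowest excitation energy among the other matchings that contain $a$.

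**Proposition 1.** *For each $\epsilon\in(0,1/4)$ there are $c,C$ such that*
$$
\mathbb P\bigl(a\in\sigma_0,\ \Delta'\le(1-\epsilon)y\ \big|\ \xi_a=y\bigr)\le Ce^{-(\gamma+c)y},\qquad 0\le y\le(1-\epsilon)x_M .
$$

*Proof.* We try to cover the nodes of $a$ by $d$ other hyperedges. Let $w=(w_1,\dots,w_d)$, where $w_i$ is a $(d-1)$-uplet of nodes of $G'$ that completes $v_i$ to a hyperedge. A uniformly chosen $w$ consists of $n=d(d-1)$ independent nodes, $d-1$ from each set. If these nodes are distinct, put
$$
Y(w)=E_0(G'-w)-E_0(G'),
$$
and otherwise put $Y(w)=\infty$. Let $m(z)$ be the fraction of $w$ with $Y(w)\le z$, and let
$$
U=\min_w\Bigl[Y(w)+\sum_i\xi_{(v_i,w_i)}\Bigr].
$$
Neither $U$ nor $G'$ involves $\xi_a$, and $a\in\sigma_0$ forces $U\ge\xi_a$. It is therefore enough to bound $\mathbb P(U\ge y,\ \Delta'\le(1-\epsilon)y)$. Below, $\theta\in(0,\gamma)$ is arbitrary.

*Step 1: most $w$ are cheap.* We claim that for each fixed $\zeta>0$,
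$$
\mathbb P\bigl(m(z)<1-\zeta\bigr)\le Ce^{-\theta z},\qquad 0\le z\le x_M. \tag{11}
$$
By (5) we may assume $E_0(G')\le CM$. Call $w$ *regular* if its nodes lie in $n$ distinct hyperedges of the optimum of $G'$, each of cost at most $L$. For a large constant $L$, all but a fraction $\zeta/2$ of the $w$ are regular.

For regular $w$, the other nodes of these $n$ hyperedges form a balanced set $B$, and $V_B(G'-w)\ge Y(w)$. Given $w$, there are at most $W^n$ choices of the hyperedges. Their costs are independent of $G'-w$ and are all at most $L$ with probability $(L/W)^n$. Lemma 3 thus gives
$$
\mathbb P\bigl(w\text{ regular},\ Y(w)>z\bigr)\le CL^ne^{-\theta z}.
$$
Averaging over $w$ and using Markov's inequality proves (11).

*Step 2: a small gap improves the exponent.* Put $z=(1-\epsilon/4)y$. We claim that there is $\rho>0$, depending only on $d$, such that
$$
\mathbb P\bigl(\Delta'\le(1-\epsilon)y,\ m(z)<\rho\bigr)\le Ce^{-\theta(1+\epsilon/2)y}. \tag{12}
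$$
Consider the two best matchings of $G'$. Call a node *split* if their two hyperedges through it both cost at most $L$ and meet only in that node.

Suppose $\Delta'\le(1-\epsilon)y$. By (5) and Lemma 2, outside an event of probability $O(1/M)$, the two matchings have energy $O(M)$ and differ in at least $\delta(M-1)$ hyperedges. For $L$ large, each has at most $\delta M/8$ hyperedges of cost above $L$. The expected number of pairs of hyperedges of cost at most $L$ that share two nodes is $O(1)$, so there are at most $\delta M/8$ such pairs except with probability $O(1/M)$. Each of the $d$ sets then has at least $\delta M/2$ split nodes.

Take $\rho=(\delta/2)^n/3$. At least a fraction $2\rho$ of the $w$ consist of split nodes whose $n$ pairs of hyperedges are mutually disjoint. If $m(z)<\rho$, at least a fraction $\rho$ of the $w$ have this property and also $Y(w)>z$.

For such a $w$, the other nodes of the hyperedges through $w$ form two *disjoint* balanced sets $B_1,B_2$, one for each matching. In the instance $G'-w$,
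$$
V_{B_1}+V_{B_2}\ge2Y(w)-\Delta'>(1+\epsilon/2)y .
$$
Since $(1+\epsilon/2)y\le x_M$, Lemma 3 applies. The union bound of Step 1, now over $2n$ hyperedges, and Markov's inequality prove (12).

*Step 3: finding a cheap $w$.* Let $U_\lambda$ be defined like $U$, but with the costs $\xi_{(v_i,w_i)}$ uniform on $[0,W/\lambda]$. Condition on $G'$, and suppose $m(z')\ge1-q^d$ for some $z'$ and some $q\in(0,1)$.

Choose $w_1,\dots,w_d$ in turn. Call $w_i$ *admissible* if the fraction of completions of $(w_1,\dots,w_i)$ having $Y>z'$ is less than $q^{d-i}$. By Markov's inequality, at least a fraction $1-q$ of the choices are admissible at each stage. Take the cheapest of them. The final $w$ has $Y(w)\le z'$, and each stage examines fresh costs. Consequently $U_\lambda$ is stochastically dominated by $z'+\Gamma$, where $\Gamma$ is a sum of $d$ independent exponential variables of rate $\lambda(1-q)(1-o(1))$.

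*Step 4: conclusion.* Since $\gamma<1$, we can fix $\lambda<1$ and $q>0$ with $\lambda(1-q)>\gamma$. The minimum of independent uniform variables on $[0,W/\lambda]$ and $[0,W/(1-\lambda)]$ stochastically dominates a uniform variable on $[0,W]$. Therefore
$$
\mathbb P(U\ge y\mid G')\le\mathbb P(U_\lambda\ge y\mid G')\;\mathbb P(U_{1-\lambda}\ge y\mid G').
$$

For the first factor, let $Q$ be the least $z'\ge0$ with $m(z')\ge1-q^d$, truncated at $y$. Equation (11), used with an exponent between $\theta$ and $\gamma$, gives $\mathbb E[e^{\theta Q}]\le C$. By Step 3,
$$
\mathbb P(U_\lambda\ge y)\le\mathbb P(Q+\Gamma\ge y)\le Ce^{-\theta y}.
$$
For the second factor, suppose $m(z)\ge\rho$ and apply Step 3 with $(1-\rho)^{1/d}$ in place of $q$. Since $y-z=\epsilon y/4$, this factor is at most $Ce^{-c_1y}$, where $c_1>0$ does not depend on $\theta$.

Adding (12), the probability to be estimated is at most
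$$
Ce^{-(\theta+c_1)y}+Ce^{-\theta(1+\epsilon/2)y}.
$$
Both exponents exceed $\gamma$ when $\theta$ is close enough to $\gamma$. ∎

## V. The tail of the costs

### A. Exact asymptotics

**Proposition 2.** *Let $A_M=r(x_M/2)$. Then $c\le A_M\le C$. For each fixed $\epsilon>0$ and all $0\le x,t\le(1-\epsilon)x_M$,*
$$
\Pi(x)=A_Me^{-\beta_Mx}\bigl(1+O(e^{-cx})\bigr),\qquad h(t)=e^{-\beta_Mt}\bigl(1+O(M^{-c})\bigr).
$$

*Proof.* Let $\epsilon<1/4$ and $x\le(1-2\epsilon)x_M$, and take $a=a_1$. Split the event $\{g>0,\ \xi_1>x\}$ according to the size of $\Delta'$.

If $\Delta'>(1-\epsilon)x$, lower $\xi_1$ by $(1-\epsilon)x$. The excitation energy of every matching avoiding $a$ grows by this amount, and that of every other matching containing $a$ already exceeds it. This part therefore has measure at most $H((1-\epsilon)x;\epsilon x)$.

For the other part, integrate Proposition 1 over $x\le y\le(1+\epsilon)x$, and use (10) for larger $y$. With (8), we obtain
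$$
\Pi(x)\le\bigl(1+O(M^{-c})\bigr)\,h\bigl((1-\epsilon)x\bigr)\,\Pi(\epsilon x)+Ce^{-(\gamma+c)x}. \tag{13}
$$
Insert (2), let $M\to\infty$, and then let $x\to\infty$. This gives $\gamma\ge(1-\epsilon)\bar\beta+\epsilon\gamma$, and hence
$$
\gamma=\bar\beta .
$$

The last term of (13) is now at most $Ce^{-(\beta_M+c)x}$. Since $r\ge1/2$, it follows that $r(x)\le(1+Ce^{-cx})\,r(\epsilon x)$. Iterating along a geometric sequence and using (9), we get
$$
|\ln r(x')-\ln r(x)|\le Ce^{-cx},\qquad 1\le x\le x'\le(1-2\epsilon)x_M .
$$
As $1/2\le r(1)\le e$, this proves the assertions on $A_M$ and $\Pi$.

Finally, take $x=(1-2\epsilon)x_M$ in (13). It gives $e^{\beta_Mt}h(t)\ge1-O(M^{-c})$ at $t=(1-\epsilon)x$. Log-concavity extends this to all smaller $t\ge0$, and (2) is the matching upper bound. Since $\epsilon$ was arbitrary, the proof is complete. ∎

From here on no subsequence is needed.

### B. The largest costs

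We now prove Theorem 2. Fix $k$ and consider the concave function
$$
f(x_1,\dots,x_k)=\ln H(0;x_1,\dots,x_k)+\beta_M\sum_ix_i-k\ln A_M .
$$
By (8) and Proposition 2, $f=O(M^{-c})$ on the cube $[x_M/4,x_M/2]^k$. Extrapolating along rays from the lower corner of this cube gives
$$
f\le O(M^{-c}\ln M)\qquad\text{on }[x_M/4,\ln^2M]^k .
$$
In particular,
$$
\Pi(x)\le Ce^{-\beta_Mx},\qquad x\le\ln^2M. \tag{14}
$$

For a lower bound, let $\frac34x_M\le x_i\le(1+\frac1{4k})x_M$ and $s=x_M/(2k)$. By (4), up to a negligible term,
$$
H(0;x_1,\dots,x_k)\ge H(x_M/2;\ x_1-s,\dots,x_k-s).
$$
The right-hand side is evaluated by (8) and Proposition 2. Thus $f=O(M^{-c})$ in this range.

The case $k=1$ extends the formula for $\Pi$ to $x\le\frac54x_M$. By log-concavity,
$$
\ln\frac{\Pi(x-1)}{\Pi(x)}\le\frac{\pi(x)}{\Pi(x)}\le\ln\frac{\Pi(x)}{\Pi(x+1)},
$$
and the formula for $\pi$ follows.

For general $k$, take $x_i=(\ln(MA_M)+z_i)/\beta_M$. Then
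$$
M(M-1)\cdots(M-k+1)\,H(0;x_1,\dots,x_k)\longrightarrow\prod_ie^{-z_i}.
$$
These are the factorial moments of the stated Poisson process on half-lines. The method of moments completes the proof of Theorem 2. ∎

### C. Identification of the freezing point

We prove Theorem 3. The bounds on $\beta_M$ were obtained in Sec. III. For $\beta>\beta_M$, (2) gives
$$
\mathbb E\bigl[Z(\beta)e^{\beta E_0}\bigr]=\int_0^\infty\beta e^{-\beta t}h(-t)\,dt\le\frac\beta{\beta-\beta_M}.
$$

For the last assertion we may assume $\epsilon\le\beta_M$. Fix $x$ so large that $\pi/\Pi\ge\beta_M-\epsilon/4$ at $x$, and hence beyond $x$. Then $\int_x^\infty\Pi\le\Pi(x)/(\beta_M-\epsilon/4)$, and $\Pi(x)\ge c$. For a small constant $u>0$, put
$$
\tau=\frac{u\,\Pi(x)}{\beta_M-\epsilon/2},\qquad \tilde\xi_a=\xi_a+u(\xi_a-x)_+ .
$$
Evaluating the new costs on $\sigma_0$ and using (5), we see that their optimum is, with high probability, at most
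$$
\mathbb E[E_0]+uM\int_x^\infty\Pi+o(M).
$$

The costs $\tilde\xi$ can also be generated in another way. Keep each cost $\xi_a>x$ with probability $1/(1+u)$, and otherwise replace it by a uniform value in $[W,\,W+u(W-x)]$. Since $W\gg M$, a matching of energy $O(M)$ uses no replaced hyperedge. Also $E_0=\mathbb E[E_0]+o(M)$ by (5). Hence, with high probability, some matching with $\xi(\sigma)<E_0+\tau M$ is untouched by the replacement.

If $u$ is small enough, Lemma 1 with $T=\tau M$ shows that, with high probability, all these matchings contain at least $(1-\epsilon/10)M\Pi(x)$ hyperedges of cost above $x$. Given $\xi$, each is then untouched with probability at most $\exp[-(1-\epsilon/5)uM\Pi(x)]$. So their number is, with high probability, at least $\exp[(1-\epsilon/4)uM\Pi(x)]$.

For $\beta\le\beta_M-\epsilon$ we have $\beta\tau\le(1-\epsilon/2)u\Pi(x)$. Therefore $Z(\beta)e^{\beta E_0}\ge\exp[\epsilon uM\Pi(x)/4]$. ∎

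## VI. The tail of the orders

If the other costs at a node were a Poisson process independent of the cost used there, Theorem 2 would give
$$
p_{k+1}\asymp\int_0^\infty e^{-\beta_Mx}\,\frac{e^{-x}x^k}{k!}\,dx=(1+\beta_M)^{-k-1}.
$$
Optimality, however, excludes some cheap hyperedges. We first show that the excluded mass stays bounded, even next to a long hyperedge.

### A. Excluded hyperedges

Fix $t\ge0$. For $b\notin\sigma$, let
$$
\tau_b=\bigl(t+\xi(\sigma)-E_0(G-b)\bigr)_+ .
$$
Let $v$ be the node of $a_1$ in the first set. Let $\mathcal F_v$ be generated by all costs except those of the hyperedges $b\ni v$ with $b\ne a_1$. Every matching contains exactly one hyperedge through $v$. Consequently, given $\mathcal F_v$ and $g>t$, these costs are independent and uniform on the intervals $[\tau_b,W]$. Put
$$
\Phi_t=\frac1W\sum_{b\ni v,\ b\ne a_1}\tau_b .
$$

**Lemma 4.** *For fixed $\epsilon,\zeta>0$ there is $L$ such that*
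$$
\mathbb Q_0(\xi_1>x,\ \Phi_0>L)\le\zeta\,\Pi(x),\qquad 0\le x\le(1-\epsilon)x_M .
$$

*Proof.* Let $0\le t\le(1-\epsilon)x_M$, and write $\langle\cdot\rangle$ for the average given $g>t$. Let $\mathcal V(W,t)$ be the volume of $\{g>t\}$ in $[0,W]^{M^d}$. Since $g$ is homogeneous,
$$
\mathcal V\bigl((1+u)W,t\bigr)=(1+u)^{M^d}\,\mathcal V\bigl(W,t/(1+u)\bigr).
$$
Counting only the points at which at most one cost exceeds $W$, we see that the left-hand side is at least
$$
\mathcal V(W,t)\Bigl(1+u\sum_{b\notin\sigma}\Bigl\langle\frac W{W-\tau_b}\Bigr\rangle\Bigr).
$$
The left derivative of $-\ln h$ at $t$ is at most $\ln[h(t)/h(t+1)]\le1$, by Proposition 2. Let $u\downarrow0$ and use $W/(W-\tau_b)\ge1+\tau_b/W$. This gives $\sum_{b\notin\sigma}\langle\tau_b\rangle/W\le M+t$. By symmetry among the nodes of the first set, $\langle\Phi_t\rangle\le2$.

By Proposition 2, there is a constant $y$ such that $r(y)\ge(1-\zeta/2)r(x)$ for $y\le x\le(1-\epsilon)x_M$. For $x\le y$, the lemma follows from Markov's inequality at $t=0$.

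For $x>y$, set $t=x-y$. Raising $\xi_1$ by $t$ does not change $E_0(G-b)$ when $b\ni v$. It therefore maps
$$
\{g>t,\ \xi_1>y,\ \Phi_t\le L\}\quad\text{into}\quad\{g>0,\ \xi_1>x,\ \Phi_0\le L\},
$$
apart from a negligible set. By (8) and Proposition 2, the first event has measure at least
$$
h(t)\bigl[(1-o(1))\Pi(y)-2/L\bigr]\ge(1-\zeta)\Pi(x)
$$
once $L$ is large. ∎

### B. The probability of order $k$

Under $\mathbb Q_0$ and given $\mathcal F_v$, the variable $K_v-1$ is a sum of $W-1$ independent Bernoulli variables with parameters
$$
q_b=\frac{(\xi_1-\tau_b)_+}{W-\tau_b}\le\frac{\xi_1}W .
$$
Its mean $\mu=\sum_bq_b$ lies in $[\xi_1-\Phi_0-1,\ \xi_1]$.

For the upper bound, let $X$ be the $k$-th smallest of $W-1$ independent uniform variables on $[0,W]$. Then $\mathbb P(K_v>k)\le\mathbb E[\Pi(X)]$. For $k=O(\ln M)$ and $x\le\ln^2M$, the density of $X$ is at most $2e^{-x}x^{k-1}/(k-1)!$. By (14),
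$$
\mathbb P(K_v>k)\le C(1+\beta_M)^{-k}. \tag{15}
$$

For the lower bound, let $J$ be the interval of length $\sqrt k$ with left end $k/(1+\beta_M)$. We have $(1+\beta_M)\ln(1+\beta_M)\ge(1+c)\beta_M$. So there are constants $c,\epsilon>0$ such that $J\subset[0,(1-\epsilon)x_M]$ whenever $k\le(1+c)k_M$.

Suppose that $\xi_1=x\in J$ and $\Phi_0\le L$, and that $k$ exceeds a constant depending on $L$. Since $x\ge k/2$,
$$
\begin{aligned}
\mathbb Q_0(K_v=k+1\mid\mathcal F_v)&\ge\prod_b(1-q_b)\,\frac{(\mu-k\max_bq_b)^k}{k!}\\
&\ge c_L\,\frac{e^{-x}x^k}{k!}\ \ge\ c'_L\,\frac{e^{\beta_Mx}}{\sqrt k}\,(1+\beta_M)^{-k}.
\end{aligned} \tag{16}
$$
The last inequality is Stirling's formula.

Put $R_v=k^{-1/2}e^{\beta_M\xi_1}\mathbf 1_{\{\xi_1\in J\}}$. By Theorem 2, its mean is at least $c$. Cutting $J$ into unit intervals and using Lemma 4 shows that the event $\{\Phi_0>L\}$ contributes at most $C\zeta$ to this mean. Taking $\zeta$ small in (16) gives $p_{k+1}\ge c(1+\beta_M)^{-k}$.

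The finitely many smaller values of $k$ are covered by the inequality $p_k\ge p_{k+1}$. It holds because exchanging the $k$-th and $(k+1)$-th smallest costs at $v$ preserves $\mathbb P$ and maps $\{K_v=k+1\}$ into $\{K_v=k\}$.

### C. The largest order

By (15) and a union bound, $\mathbb P(\max_vK_v>k_M+i)\le C(1+\beta_M)^{-i}$ for each fixed $i$.

Conversely, take $k=\lfloor k_M\rfloor-i$. Let $v$ run over the first set, with $\mathcal F_v$, $R_v$ and the excluded mass defined at each such node as above, and put
$$
\Lambda=\sum_v\mathbb Q_0(K_v>k\mid\mathcal F_v).
$$
By (7) and Proposition 2, applied at unit spacings in $J$, we have $\sum_vR_v\ge cM$ with high probability. By Markov's inequality, the nodes whose excluded mass exceeds $L$ contribute at most $cM/2$, except with probability $C\zeta$. Equation (16) then gives $\Lambda\ge c_L(1+\beta_M)^i$ with probability at least $1-C\zeta-o(1)$.

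The orders of the other nodes of the first set are $\mathcal F_v$-measurable. Therefore
$$
\mathbb E\bigl[\Lambda;\ \max_vK_v\le k\bigr]\le\sum_v\mathbb Q_0\bigl(K_v>k,\ K_{v'}\le k\text{ for all }v'\ne v\bigr)\le1 .
$$
It follows that
$$
\mathbb P\bigl(\max_vK_v\le k\bigr)\le C\zeta+c_L^{-1}(1+\beta_M)^{-i}+o(1).
$$
Choosing $\zeta$ small and then $i$ large completes the proof of Theorem 1. ∎

## VII. Conclusion

For the $d$-partite problem with uniform costs and $d\ge3$, one number $\beta_M$ governs the decay of the orders, the largest costs in the ground state, and the freezing of the Gibbs measure.

The inequality $\beta_M<1$ is essential to the proof. A node can be forced onto a hyperedge of cost $x$ because nothing cheaper is available, which has probability $e^{-x}$. For $d\ge3$ this local accident is much rarer than the collective one, in which an unusually good matching can afford a long hyperedge. The cheapest hyperedge at every node costs at most $(1+o(1))\ln M$ with high probability. Yet a cut-off on the costs, as used in [6], must reach $(\ln M)/\beta_M+O(1)$ to preserve the exact ground state. For $d=2$, by contrast, the costs decay at the local rate 1, and putting that rate in place of $\beta_M$ formally returns the law $2^{-k}$.

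We have not shown that $\beta_M$ converges, nor computed its value. If the frozen 1RSB free energy of [5, 6] is correct, Theorem 3 forces $\beta_M\to\beta_c$. Under that hypothesis, for $d=3$, the orders decay with ratio $1/1.412\simeq0.708$, the longest hyperedge costs about $2.43\ln M$, and the largest order is about $2.90\ln M$. The first of these numbers can be estimated from ground states alone, and so offers a test of that solution which requires no excited states.

## Appendix: Proof of Lemma 1

Let $\nu$ be the distribution of $(\xi_1,\dots,\xi_M)$ under $\mathbb Q$ restricted to $\{g>-T\}$. Its total mass is $h(-T)\le e^{\beta_MT}$. Its density $\varphi$ is log-concave and nonincreasing in each coordinate.

In the variables $y_i=\sqrt{\xi_i}$, the density becomes
$$
F(y)=\varphi(y_1^2,\dots,y_M^2)\prod_i2y_i .
$$
The first factor is still log-concave, because the square is convex and $\varphi$ is nonincreasing. Thus
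$$
F\Bigl(\frac{y+y'}2\Bigr)\ge\sqrt{F(y)F(y')}\ \prod_i\cosh\Bigl(\frac14\ln\frac{\xi_i}{\xi_i'}\Bigr).
$$

Suppose that $N(x+\eta)\ge\ell+j$ at $\xi$ and $N(x)\le\ell$ at $\xi'$. Then at least $j$ coordinates satisfy $\ln(\xi_i/\xi_i')\ge\eta/(1+x)$. Since $\cosh(u/4)\ge e^{u^2/64}$ for $0\le u\le1$, the Prékopa–Leindler inequality gives
$$
\nu\bigl(N(x+\eta)\ge\ell+j\bigr)\;\nu\bigl(N(x)\le\ell\bigr)\le\exp\Bigl(2\beta_MT-\frac{j\eta^2}{32(1+x)^2}\Bigr). \tag{A1}
$$

Let $\ell(x)$ be a median of $N(x)$ under $\mathbb Q_0$. The measure $\nu$ is at least its version for $T=0$. Hence each of
$$
\nu\bigl(N(x+\eta)\ge\ell(x)+j\bigr),\qquad \nu\bigl(N(x)\le\ell(x+\eta)-j\bigr)
$$
is at most twice the right-hand side of (A1). Integrating these bounds over $j$ at $T=0$ gives
$$
M\Pi(x+\eta)\le\ell(x)+\frac{64(1+x)^2}{\eta^2},\qquad 
M\Pi(x)\ge\ell(x+\eta)-\frac{64(1+x)^2}{\eta^2}.
$$

Combine the two pairs of estimates, with $\eta/2$ and $j/2$ in place of $\eta$ and $j$. This proves the lemma when $j\ge C(1+x)^2/\eta^2$; the upper deviation is impossible if $x<\eta$, since then $\Pi(x-\eta)=1$. For smaller $j$, the lemma follows from the bound on the total mass of $\nu$. ∎
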